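# On slow convergence of SQP methods at noncritical Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear programming, sequential quadratic programming (SQP) iterates which converge to a noncritical multiplier have a superlinear primal rate. Error bounds of Benko and Mehlitz extend this to composite problems with a nondegenerate $C^2$-decomposable outer function, under a calmness and a closedness assumption. We determine how far the conclusion reaches. First, we construct a semidefinite program in three variables with a Slater point, quadratic growth, a calm multiplier mapping, and no critical multiplier, for which SQP converges only linearly from an open set of starting points. Second, for nondegenerate $C^2$-decomposable functions and a given Jacobian, noncriticality excludes slowly convergent SQP sequences for all smooth data if and only if a certain linear image of a tangent cone is closed. This holds for all Jacobians if and only if the tangent cone is polyhedral. Third, in the same class, each of four robust versions of noncriticality excludes slow convergence and implies noncriticality of nearby multipliers, without calmness or closedness assumptions. For general convex outer functions, all four versions can hold while SQP converges sublinearly.

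**MSC (2020):** 49J52 · 49J53 · 90C22 · 90C55

## 1 Introduction

Consider the composite problem
$$
\min_x\ f_0(x)+g(F(x))\quad\text{s.t.}\quad x\in\mathbb R^n. \tag{CP}
$$
Here $f_0\colon\mathbb R^n\to\mathbb R$ and $F\colon\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, and $g\colon\mathbb R^m\to\overline{\mathbb R}$ is proper and lower semicontinuous (lsc) with $\operatorname{gph}(\partial g)$ closed. With the Lagrangian $\mathcal L(x,y):=f_0(x)+\langle y,F(x)\rangle$, a vector $\bar y$ is a multiplier for $\bar x$ if
$$
\nabla_x\mathcal L(\bar x,\bar y)=0,\qquad \bar y\in\partial g(F(\bar x)). \tag{1.1}
$$

In nonlinear programming, slow convergence of Newton-type methods for (1.1) has a well-known explanation. The dual iterates tend to be attracted by critical multipliers [IS09, IS15]. If SQP iterates converge to a pair with a noncritical multiplier, then the primal rate is superlinear. We refer to [FIS10], and to [Sar22] for convex piecewise linear-quadratic $g$. One reason is that noncriticality yields the error bound
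$$
\|x-\bar x\|\le\kappa\bigl(\|\nabla_x\mathcal L(x,y)\|+\operatorname{dist}(F(x),(\partial g)^{-1}(y))\bigr)\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y). \tag{EB}
$$

Benko and Mehlitz [BM26] show that noncriticality is equivalent to (EB) whenever $\operatorname{gph}(\partial g)$ is polyhedral. Extending [MS19, Theorem 5.6], they prove the same for nondegenerate $C^2$-decomposable $g$, provided that a multiplier mapping is calm and a certain cone is closed. They also propose defining noncriticality through more robust derivatives. They leave open whether the resulting notions yield superlinear convergence and noncriticality of nearby multipliers [BM26, Sections 3.4 and 5].

Without polyhedrality, error bounds are known to fail at some noncritical multipliers, see [LP18, MS19] and [ZD26, Example 6.2]. Accordingly, the convergence theorems in [BM24, MMS19] impose stability properties on the multipliers. Failure of (EB), however, gives no lower bound on the speed of SQP, as Example 4.5 illustrates. The recent counterexample in [WWH26] concerns stabilized SQP, and its primal-dual sequence converges quadratically. We know of no earlier example in which a noncritical multiplier attracts SQP iterates and makes them slow.

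Call an SQP sequence *slow* if it converges to $(\bar x,\bar y)$ but its primal part does not converge superlinearly. Our results are as follows.

1. **A noncritical multiplier can attract SQP and slow it down** (Theorem 3.1). The example has one $2\times2$ matrix constraint and one bound. It has a Slater point and quadratic growth, the multiplier mapping is calm, and all multipliers are noncritical. Nevertheless, from an open set of starting points, SQP converges linearly with primal ratio $0.466\ldots$
2. **The optimal closedness condition** (Theorem 4.3 and Corollary 4.4). Let $g$ be $C^2$-decomposable and nondegenerate, let $\Sigma$ be the tangent cone to $\partial g(F(\bar x))$ at $\bar y$, and fix $A=F'(\bar x)$. Noncriticality excludes slow sequences for all data with this Jacobian if and only if $A^\top\Sigma$ is closed. It does so for all Jacobians if and only if $\Sigma$ is polyhedral.
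3. **The reach of robust noncriticality** (Theorems 5.1 and 5.3). In the same class, noncriticality defined by the limiting, strict, or semi-strict graphical derivative, or by the limiting coderivative, excludes slow sequences and nearby critical multipliers. In contrast, there is a convex $g$ for which all these derivatives coincide, the unique multiplier is noncritical, and SQP converges sublinearly.

The positive statements concern the rate of sequences which are assumed to converge. In Theorems 3.1 and 5.3, existence and convergence of the iterates are proved.

Section 2 collects the definitions and a normal form for decomposable functions. Sections 3, 4, and 5 treat the three items above in turn, and Section 6 concludes.

## 2 Notation and preliminaries

We follow [RW98]. The symbols $T_\Omega$, $N_\Omega$, and $\partial$ denote the tangent cone, the limiting normal cone, and the limiting subdifferential. For a closed convex set $C$, we write $\delta_C$, $\sigma_C$, and $\Pi_C$ for its indicator function, support function, and projection. The polar of a cone $K$ is $K^\circ$. Convergence of subspaces means convergence of their orthogonal projections.

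Given a solution $(\bar x,\bar y)$ of (1.1), let $\overline Y$ be the set of all multipliers for $\bar x$, and put
$$
\bar z:=F(\bar x),\qquad A:=F'(\bar x),\qquad B:=\nabla^2_{xx}\mathcal L(\bar x,\bar y).
$$
As $(x,y)\to(\bar x,\bar y)$, we have
$$
\nabla_x\mathcal L(x,y)=B(x-\bar x)+A^\top(y-\bar y)+o(\|x-\bar x\|). \tag{2.1}
$$
The restricted multiplier mapping is
$$
Y_{\bar x}(v,u):=\{y\in\partial g(\bar z+u)\mid\nabla_x\mathcal L(\bar x,y)=v\}.
$$
It is *calm* at $((0,0),\bar y)$ if, for some $\kappa>0$, we have $\operatorname{dist}(y,\overline Y)\le\kappa\|(v,u)\|$ for all small $(v,u)$ and all $y\in Y_{\bar x}(v,u)$ near $\bar y$.

### 2.1 Noncriticality and its variants

We use five derivatives of $\partial g$ at $(\bar z,\bar y)$.

- The graphical derivative $D$ has graph $T_{\operatorname{gph}(\partial g)}(\bar z,\bar y)$.
- The graph of the limiting graphical derivative $D^\sharp$ is the outer limit of $T_{\operatorname{gph}(\partial g)}(z,y)$ as $(z,y)\to(\bar z,\bar y)$ in $\operatorname{gph}(\partial g)$.
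- The graph of the strict graphical derivative $D_*$ consists of all limits of $((z_k,y_k)-(z_k',y_k'))/t_k$, where $t_k\downarrow0$ and both pairs tend to $(\bar z,\bar y)$ in $\operatorname{gph}(\partial g)$.
- The semi-strict graphical derivative $\widehat D$ of [HS23, Definition 3.1] is defined like $D_*$, with the restriction $z_k'=\bar z$.
- The graph of the limiting coderivative $D^*$ consists of all $(\zeta,\eta)$ with $(\eta,-\zeta)\in N_{\operatorname{gph}(\partial g)}(\bar z,\bar y)$.

**Definition 2.1.** Let $\mathcal D$ be one of these derivatives. The multiplier $\bar y$ is *$\mathcal D$-noncritical* if
$$
Bd+A^\top d^y=0,\quad d^y\in\mathcal D(\partial g)(\bar z,\bar y)(Ad)\quad\Longrightarrow\quad d=0.
$$
For $\mathcal D=D$, we call $\bar y$ *noncritical* if this implication holds and *critical* otherwise.

The four variants with $\mathcal D\ne D$ are the composite forms of those suggested in [BM26, Sections 3.4 and 5]. We refer to them as *robust*.

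### 2.2 SQP sequences

The SQP subproblem at $(x_k,y_k)$ is
$$
\min_x\ \langle\nabla f_0(x_k),x-x_k\rangle+\tfrac12\langle\nabla^2_{xx}\mathcal L(x_k,y_k)(x-x_k),x-x_k\rangle+g\bigl(F(x_k)+F'(x_k)(x-x_k)\bigr). \tag{2.2}
$$

**Definition 2.2.** A sequence $(x_k,y_k)$ is an *SQP sequence* if, with $\Delta_k:=x_{k+1}-x_k$ and $z_{k+1}:=F(x_k)+F'(x_k)\Delta_k$,
$$
\nabla_x\mathcal L(x_k,y_{k+1})+\nabla^2_{xx}\mathcal L(x_k,y_k)\Delta_k=0,\qquad y_{k+1}\in\partial g(z_{k+1}) \tag{2.3}
$$
holds for all $k$. It is *slow* at $(\bar x,\bar y)$ if it converges to this pair and, for some $c>0$, satisfies $\|x_{k+1}-\bar x\|>c\|x_k-\bar x\|$ infinitely often.

The following observation is standard.

**Lemma 2.3.** *Every SQP sequence converging to $(\bar x,\bar y)$ satisfies*
$$
z_{k+1}-F(x_{k+1})=O(\|\Delta_k\|^2),\qquad\nabla_x\mathcal L(x_{k+1},y_{k+1})=o(\|\Delta_k\|). \tag{2.4}
$$
*If* (EB) *holds, no SQP sequence is slow at $(\bar x,\bar y)$.*

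*Proof.* The first estimate is Taylor's formula. By (2.3),
$$
\nabla_x\mathcal L(x_{k+1},y_{k+1})=\int_0^1\bigl(\nabla^2_{xx}\mathcal L(x_k+t\Delta_k,y_{k+1})-\nabla^2_{xx}\mathcal L(x_k,y_k)\bigr)\Delta_k\,dt,
$$
which gives the second. Under (EB), these estimates imply $\|x_{k+1}-\bar x\|=o(\|x_{k+1}-\bar x\|+\|x_k-\bar x\|)$, so the primal rate is superlinear. ∎

### 2.3 $C^2$-decomposable functions

The following is the setting of [BM26, Section 4.3.1], which goes back to [Sha03].

**Assumption 2.4.** Near $\bar z$, we have $g=g(\bar z)+\theta\circ\Xi$. Here $\theta\colon\mathbb R^p\to\overline{\mathbb R}$ is proper, lsc, and sublinear, and $\Xi$ is of class $C^2$ with $\Xi(\bar z)=0$. The decomposition is *nondegenerate*: $\Xi'(\bar z)^\top$ is injective on the subspace $\mathcal H$ parallel to the affine hull of $\partial\theta(0)$.

Under this assumption, $\partial g(\bar z)=\Xi'(\bar z)^\top\partial\theta(0)$, see [BM26, Section 4.3.1]. This set is convex, and it is closed by nondegeneracy. Put
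$$
C:=\partial g(\bar z)-\bar y,\qquad K:=N_C(0),\qquad\Sigma:=K^\circ=\operatorname{cl}\operatorname{cone}C=T_{\partial g(\bar z)}(\bar y).
$$
The result whose limits we study reads as follows. We use the form of its closedness condition which does not refer to the decomposition.

**Theorem 2.5** ([BM26, Section 4.3.1]). *Let Assumption 2.4 hold. Suppose that*

- (A1) *$Y_{\bar x}$ is calm at $((0,0),\bar y)$, and*
- (A2) *the cone $\Sigma-(\Sigma\cap\ker A^\top)$ is closed.*

*Then $\bar y$ is noncritical if and only if* (EB) *holds.*

A normal form will shorten our computations.

**Lemma 2.6.** *Under Assumption 2.4, we have $g=\omega+\sigma_C\circ\Phi$ near $\bar z$, where $\omega$ and $\Phi$ are of class $C^2$, $\nabla\omega(\bar z)=\bar y$, $\Phi(\bar z)=0$, and $\Phi'(\bar z)=I$.*

*Proof.* Put $J:=\Xi'(\bar z)$ and take $\bar\mu\in\partial\theta(0)$ with $J^\top\bar\mu=\bar y$. By nondegeneracy, there is a matrix $R$ with $R^\top J^\top\nu=\nu$ for all $\nu\in\mathcal H$. Define
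$$
\omega(z):=g(\bar z)+\langle\bar\mu,\Xi(z)\rangle,\qquad\Phi(z):=z-\bar z+R\bigl(\Xi(z)-J(z-\bar z)\bigr).
$$
Then $\langle J^\top\nu,\Phi(z)\rangle=\langle\nu,\Xi(z)\rangle$ for $\nu\in\mathcal H$. Taking the supremum over $\nu\in\partial\theta(0)-\bar\mu$ gives $\sigma_C(\Phi(z))=\theta(\Xi(z))-\langle\bar\mu,\Xi(z)\rangle$. ∎

Fix such a normal form and put $W:=\nabla^2\omega(\bar z)$. Recall that
$$
\operatorname{gph}(\partial\sigma_C)=\{(s,\mu)\mid\mu\in C,\ s\in N_C(\mu)\}.
$$
By [RW98, Exercises 8.8 and 10.7], the local $C^1$-diffeomorphism
$$
\Psi(s,\mu):=\bigl(z,\nabla\omega(z)+\Phi'(z)^\top\mu\bigr),\qquad z=\Phi^{-1}(s),
$$
maps this graph near $(0,0)$ onto $\operatorname{gph}(\partial g)$ near $(\bar z,\bar y)$. As $(s,\mu)\to(0,0)$, the pair $(z,y)=\Psi(s,\mu)$ satisfies
$$
z=\bar z+s+O(\|s\|^2),\qquad y=\bar y+\mu+Ws+o(\|s\|). \tag{2.5}
$$
We have $D(\partial\sigma_C)(0,0)=N_K$, see [BM26, Section 4.3.1]. Hence $D(\partial g)(\bar z,\bar y)(\zeta)=W\zeta+N_K(\zeta)$. Set
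$$
H:=B+A^\top WA,\qquad P:=A^\top\Sigma,\qquad\Gamma:=P^\circ=\{d\mid Ad\in K\}.
$$
For $d\in\Gamma$, we have $A^\top N_K(Ad)=P\cap\{d\}^\perp$. Therefore $\bar y$ is critical if and only if
$$
\exists\,d\in\Gamma\setminus\{0\}\colon\qquad\langle Hd,d\rangle=0,\quad-Hd\in P. \tag{2.6}
$$

## 3 A noncritical multiplier which attracts SQP

Let $\mathbb S^2$ be the space of symmetric $2\times2$ matrices with the trace inner product. Consider
$$
\min_{x\in\mathbb R^3}\ x_3-2x_1x_2\quad\text{s.t.}\quad G(x):=\begin{pmatrix}x_3-x_1^2&x_2\\x_2&x_1\end{pmatrix}\succeq0,\quad x_3\ge0. \tag{3.1}
$$
This is (CP) with $F(x):=-(G(x),x_3)$ and $g:=\delta_{\mathbb S^2_-\times\mathbb R_-}$. At $\bar x:=0$, Assumption 2.4 holds with $\Xi$ the identity, and $W=0$. The bound $x_3\ge0$ does not change the feasible set. Its purpose is to enlarge the multiplier set.

In this section, iteration counters are superscripts. We write
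$$
y=\left(\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix},\nu\right),\qquad y(\tau):=\left(\begin{pmatrix}\tau&0\\0&0\end{pmatrix},1-\tau\right).
$$

**Theorem 3.1.** *Problem* (3.1) *has the following properties.*

*(a) The feasible set is convex and has a Slater point. The point $\bar x=0$ is a local minimizer with quadratic growth.*

*(b) We have $\overline Y=\{y(\tau)\mid\tau\in[0,1]\}$. Every multiplier is noncritical and satisfies* (A1).

*(c) Let $(x^0,y^0)$ be any pair with $x_1^0\in(0,1]$ and $\alpha^0\in(0,1]$. Iterate by passing to a local minimizer of* (2.2) *and its multiplier. At every step, both exist and are unique. The iterates converge to $(\bar x,y(0))$, and*
$$
\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}\to\rho_*,\qquad\frac{\|y^{k+1}-y(0)\|}{\|y^k-y(0)\|}\to\sqrt{\rho_*}.
$$
*Here $\rho_*=0.466\ldots$ is the unique solution of $8\rho-3=2\sqrt\rho\,(1-\rho)$ in $(3/8,1/2)$.*

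We first solve one subproblem. For $\rho\in(0,1/2)$, define
$$
\phi(\rho):=\frac{\sqrt\rho\,(8\rho-3)}{2(1-\rho)\sqrt{1-2\rho}},\qquad\chi(\rho):=\frac{\rho}{\sqrt{1-2\rho}}.
$$
The function $\phi$ is nonpositive on $(0,3/8]$ and increases strictly from $0$ to $\infty$ on $(3/8,1/2)$.

**Lemma 3.2.** *Let $a:=x_1^k$ and $\tau:=\alpha^k$ belong to $(0,1]$. Let $\rho\in(3/8,1/2)$ solve $\phi(\rho)=\tau/\sqrt a$, and put $s:=\rho a$ and $\alpha:=\sqrt s\,\chi(\rho)$. Then $\alpha\in(0,1)$, and the subproblem has exactly one local minimizer. This minimizer and its unique multiplier are*
$$
x^{k+1}=(s,\ s^2/\alpha,\ 0),\qquad y^{k+1}=\left(\begin{pmatrix}\alpha&-s\\-s&s^2/\alpha\end{pmatrix},1-\alpha\right). \tag{3.2}
$$

*Proof.* Up to an additive constant, the subproblem is
$$
\min_x\ x_3-2x_1x_2+\tau(x_1-a)^2\quad\text{s.t.}\quad Z:=\begin{pmatrix}x_3+a^2-2ax_1&x_2\\x_2&x_1\end{pmatrix}\succeq0,\quad x_3\ge0.
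$$
Its constraints are affine and strictly feasible, so every local minimizer is stationary. Stationarity means feasibility together with $y\in\mathbb S^2_+\times\mathbb R_+$ and
$$
\gamma=-2x_2+2\tau(x_1-a)+2a\alpha,\quad\beta=-x_1,\quad\alpha+\nu=1,\quad Z\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix}=0,\quad\nu x_3=0.
$$
If $x_1=0$, then $x_2=0$ and $Z_{11}>0$. This gives $\alpha=0$ and $\gamma=-2\tau a<0$, which is impossible. Hence $s:=x_1>0$, so $\beta\ne0$ and $\alpha>0$.

The matrix equation is now equivalent to $x_2=\gamma=s^2/\alpha$ and $Z_{11}=s^3/\alpha^2$. These values make both matrices positive semidefinite. The remaining conditions are $\alpha\le1$, $x_3\ge0$, $(1-\alpha)x_3=0$, and
$$
x_3+a^2-2as=\frac{s^3}{\alpha^2},\qquad\frac{3s^2}{\alpha}+2\tau(a-s)=2a\alpha. \tag{3.3}
$$

*Case $x_3>0$.* Then $\alpha=1$, and (3.3) gives $3s^2-2\tau s=2a(1-\tau)\ge0$. Thus $s\ge2\tau/3$. The curve $t\mapsto(t,t^2,t^3+2at-a^2)$ passes through $x$ at $t=s$ and is feasible nearby. Along it, the objective has second derivative $2\tau-6s<0$ at $t=s$. So $x$ is not a local minimizer.

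*Case $x_3=0$.* Write $s=\rho a$. The first equation in (3.3) says that $\rho<1/2$ and $\alpha^2=a\rho^3/(1-2\rho)$, that is, $\alpha=\sqrt s\,\chi(\rho)$. The second becomes
$$
2\tau(1-\rho)=\alpha\,\frac{8\rho-3}{\rho},
$$
that is, $\phi(\rho)=\tau/\sqrt a$. This determines $\rho\in(3/8,1/2)$ uniquely. Multiplying the second equation in (3.3) by $\alpha/(2a)$ gives
$$
\alpha^2=\tfrac32\rho^2a+(1-\rho)\tau\alpha<\tfrac38+\tfrac58\alpha,
$$
so $\alpha<1$. Thus (3.2) is the only stationary pair with $x_3=0$.

It remains to show that $x^{k+1}$ is a local minimizer. For feasible $x$ near it, $b:=a^2-2ax_1$ is positive and
$$
x_2\le\sqrt{x_1(b+x_3)}\le\sqrt{x_1b}+\tfrac12x_3\sqrt{x_1/b}.
$$
The objective is therefore at least
$$
m(x_1)+\bigl(1-x_1^{3/2}/\sqrt b\bigr)x_3,\qquad\text{where }m(t):=\tau(t-a)^2-2t^{3/2}\sqrt{a^2-2at},
$$
with equality at $x^{k+1}$. The coefficient of $x_3$ is close to $1-\alpha>0$. For $r\in(0,1/2)$,
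$$
m'(ra)=2a^{3/2}(1-r)\bigl(\phi(r)-\tau/\sqrt a\bigr).
$$
This changes sign from negative to positive at $r=\rho$, which proves local minimality. ∎

*Proof of Theorem 3.1.* (a) The mapping $G$ is concave in the semidefinite order, and $(1,0,2)$ is a Slater point. Feasible points satisfy $x_1\ge0$, $x_1^2\le x_3$, and $x_2^2\le x_1x_3$. Hence $|x_1x_2|\le\sqrt{x_1}\,x_3$. For feasible $x$ with $\|x\|\le1/16$, we obtain $f_0(x)\ge x_3/2\ge\|x\|^2/6$.

(b) We have
$$
\nabla_x\mathcal L(x,y)=(-2x_2+2\alpha x_1-\gamma,\ -2x_1-2\beta,\ 1-\alpha-\nu),
$$
which gives the formula for $\overline Y$. If $y\in Y_{\bar x}(v,u)$, then $\alpha,\nu\ge0$ and $v=(-\gamma,-2\beta,1-\alpha-\nu)$. It follows that $\|y-y(\min\{\alpha,1\})\|\le\|v\|$. This proves (A1) at every multiplier.

At $y(\tau)$, the cone $K$ equals $(\mathbb S^2_-\times\mathbb R_-)\cap\{y(\tau)\}^\perp$, and $\langle y(\tau),Ad\rangle=-d_3$. Hence $\Gamma$ is the ray generated by $d:=(1,0,0)$. Moreover, $Hd=(2\tau,-2,0)$. For $\tau>0$, condition (2.6) fails because $\langle Hd,d\rangle>0$. For $\tau=0$, we have $\Sigma=\mathbb S^2_+\times\mathbb R$ and $A^\top y=(-\gamma,-2\beta,-\alpha-\nu)$, so
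$$
P=\{p\mid p_1<0\}\cup\{p\mid p_1=p_2=0\},\qquad-Hd=(0,2,0)\in(\operatorname{cl}P)\setminus P. \tag{3.4}
$$
Thus $y(0)$ is noncritical as well.

(c) By induction, Lemma 3.2 applies at every step. The ratios $\rho_k:=x_1^{k+1}/x_1^k$ lie in $(3/8,1/2)$ and satisfy
$$
\phi(\rho_{k+1})=\frac{\alpha^{k+1}}{\sqrt{x_1^{k+1}}}=\chi(\rho_k).
$$
The map $\phi^{-1}\circ\chi$ is a continuous, strictly increasing self-map of $(3/8,1/2)$. On this interval,
$$
\frac{\phi(\rho)}{\chi(\rho)}=\frac{8\rho-3}{2\sqrt\rho\,(1-\rho)}
$$
increases strictly from $0$ to $\sqrt2$. So the map has the unique fixed point $\rho_*$, and it sends every other $\rho$ strictly between $\rho$ and $\rho_*$. Consequently, $\rho_k\to\rho_*$.

It follows that $x_1^k\to0$ and $\alpha^k/\sqrt{x_1^k}\to\chi(\rho_*)>0$. By (3.2), $\|x^k\|/x_1^k\to1$ and $\|y^k-y(0)\|/\alpha^k\to\sqrt2$. This gives convergence and both rates. ∎

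**Remark 3.3.**

(a) By Lemma 2.3, (EB) fails at $y(0)$. So if (A2) is removed from Theorem 2.5, both the error bound and the superlinear rate are lost.

(b) Every $y(\tau)$ with $\tau>0$ satisfies the second-order sufficient condition. Starting points arbitrarily close to $(\bar x,y(\tau))$ are nevertheless drawn to $y(0)$.

(c) A stationary pair of the subproblem other than (3.2) has $\alpha=1$ and $3x_1^2\ge2a(1-\tau)$. For large $k$, the pair (3.2) is thus also the stationary pair nearest to $(x^k,y^k)$.

## 4 The optimal closedness condition

Throughout this section, $g$, $\bar z$, and $\bar y\in\partial g(\bar z)$ are fixed, and Assumption 2.4 holds. By *data* we mean a pair $(f_0,F)$ of $C^2$-functions satisfying $F(\bar x)=\bar z$ and (1.1).

### 4.1 Asymptotically critical multipliers

Formula (3.4) suggests replacing $P$ by its closure in (2.6).

**Definition 4.1.** The multiplier $\bar y$ is *asymptotically critical* if
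$$
\exists\,d\in\Gamma\setminus\{0\}\colon\qquad\langle Hd,d\rangle=0,\quad-Hd\in\operatorname{cl}P. \tag{4.1}
$$

Like criticality, this property depends on the data only through $A$ and $B$. The next result characterizes it in terms of SQP, and so shows that it is independent of the normal form.

**Proposition 4.2.** *Fix $A\in\mathbb R^{m\times n}$ and a symmetric matrix $B\in\mathbb R^{n\times n}$.*

*(a) If* (4.1) *fails, no data with these matrices admit a slow SQP sequence at $(\bar x,\bar y)$.*

*(b) If* (4.1) *holds, then for each $\rho\in(1/2,1)$ there are data with these matrices and an SQP sequence converging to $(\bar x,\bar y)$ such that $\|x_{k+1}-\bar x\|/\|x_k-\bar x\|\to\rho$.*

*Proof.* We may assume that $\bar x=0$.

(a) Suppose a slow sequence exists. Along a subsequence, $t_k:=\|x_{k+1}\|$ is positive, $\Delta_k=O(t_k)$, and $d_k:=x_{k+1}/t_k$ converges to a unit vector $d$. Write $(z_{k+1},y_{k+1})=\Psi(s_k,\mu_k)$. Then $\mu_k\in C$, $\mu_k\to0$, and $s_k\in N_C(\mu_k)$. By (2.1), (2.4), and (2.5),
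$$
s_k=t_kAd_k+O(t_k^2),\qquad t_kHd_k+A^\top\mu_k=o(t_k).
$$
The first relation gives $Ad\in K$, since $\operatorname{gph}N_C$ is closed. The second gives $A^\top\mu_k/t_k\to-Hd$, so $-Hd\in\operatorname{cl}P$. Polarity then yields $\langle Hd,d\rangle\ge0$. On the other hand, $0\in C$ implies
$$
0\le\frac{\langle\mu_k,s_k\rangle}{t_k^2}=\Bigl\langle\frac{A^\top\mu_k}{t_k},d_k\Bigr\rangle+O(\|\mu_k\|)\to-\langle Hd,d\rangle.
$$
Thus (4.1) holds.

(b) Let $d$ be a unit vector as in (4.1). Put $w:=-Hd$ and $t_k:=\rho^k$.

*Step 1: the iterates.* Let $\mu_k$ minimize over $C$ the strongly convex function
$$
\psi_k(\mu):=-t_k\langle Ad,\mu\rangle+\tfrac12\|A^\top\mu-t_kw\|^2+\tfrac12t_k^2\|\mu\|^2.
$$
All three terms are nonnegative on $C$. For $\eta\in\operatorname{cone}C$, we have $t_k\eta\in C$ for large $k$. Hence
$$
\limsup_{k\to\infty}\ \psi_k(\mu_k)/t_k^2\le-\langle d,A^\top\eta\rangle+\tfrac12\|A^\top\eta-w\|^2.
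$$
The right-hand side can be made arbitrarily small, because $w\in\operatorname{cl}(A^\top\operatorname{cone}C)$ and $\langle d,w\rangle=0$. Thus $\mu_k\to0$ and $e_k:=A^\top\mu_k-t_kw=o(t_k)$.

Set $x_k:=t_kd-e_k$. The optimality condition for $\mu_k$ reads
$$
s_k:=Ax_k-t_k^2\mu_k\in N_C(\mu_k).
$$
For large $k$, define $(z_k,y_k):=\Psi(s_k,\mu_k)\in\operatorname{gph}(\partial g)$. Then $(x_k,y_k)\to(0,\bar y)$ and $\|x_{k+1}\|/\|x_k\|\to\rho$. With $r:=\frac12(\Phi^{-1})''(0)[Ad,Ad]$, Taylor's formula and (2.5) give
$$
z_k=\bar z+Ax_k+t_k^2r+o(t_k^2),\qquad Bx_k+A^\top(y_k-\bar y)=o(t_k). \tag{4.2}
$$

*Step 2: approximate data.* Define
$$
\hat F(x):=\bar z+Ax+\frac{\rho^2}{2\rho-1}\langle d,x\rangle^2\,r,\qquad\hat f_0(x):=\tfrac12\langle Bx,x\rangle-\langle\bar y,\hat F(x)\rangle.
$$
Their Lagrangian is $\hat{\mathcal L}(x,y)=\frac12\langle Bx,x\rangle+\langle y-\bar y,\hat F(x)\rangle$, so they are data with the matrices $A$ and $B$.

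The linearization of $\langle d,\cdot\rangle^2$ at $x_k$ takes the value $(2\rho-1)t_k^2+o(t_k^2)$ at $x_{k+1}$. Hence (4.2) yields
$$
p_k:=z_{k+1}-\hat F(x_k)-\hat F'(x_k)\Delta_k=o(t_k^2).
$$
By (2.1) and (4.2), we also have
$$
c_k:=\nabla_x\hat{\mathcal L}(x_k,y_{k+1})+\nabla^2_{xx}\hat{\mathcal L}(x_k,y_k)\Delta_k=Bx_{k+1}+A^\top(y_{k+1}-\bar y)+o(t_k)=o(t_k).
$$

*Step 3: exact data.* Take a smooth function $b$ which is supported in the unit ball and equals $1$ near $0$. Put $\varepsilon:=(1-\rho)/4$ and $b_k(x):=b((x-x_k)/(\varepsilon t_k))$. We have $\|x_k\|/t_k\to1$ and $\rho(1+\varepsilon)<1-\varepsilon$. So for some $k_0$, the supports of the $b_k$ with $k\ge k_0$ are pairwise disjoint and omit $0$. Define
$$
F:=\hat F+\sum_{k\ge k_0}b_k\,p_k,\qquad f_0:=\hat f_0-\sum_{k\ge k_0}b_k\,\langle c_k,\cdot-x_k\rangle.
$$
In both series, the derivatives of order $j\le2$ of the $k$th term are uniformly $o(t_k^{2-j})$. Since the supports are disjoint, the series converge uniformly together with their first two derivatives. Their sums vanish at $0$ together with these derivatives. Thus $(f_0,F)$ are data with the matrices $A$ and $B$.

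Near $x_k$, we have $F=\hat F+p_k$ and $\nabla f_0=\nabla\hat f_0-c_k$. Therefore (2.3) holds for all $k\ge k_0$. ∎

### 4.2 When noncriticality suffices

**Theorem 4.3.** *Let Assumption 2.4 hold, and fix $A\in\mathbb R^{m\times n}$.*

*(a) Suppose that $A^\top\Sigma$ is closed. Then, for all data with $F'(\bar x)=A$ for which $\bar y$ is noncritical, no SQP sequence is slow at $(\bar x,\bar y)$.*

*(b) Suppose that $A^\top\Sigma$ is not closed, and let $\rho\in(1/2,1)$. Then there are data with $F'(\bar x)=A$ for which $\bar y$ is noncritical and some SQP sequence converges to $(\bar x,\bar y)$ with $\|x_{k+1}-\bar x\|/\|x_k-\bar x\|\to\rho$.*

*Proof.* If $P=A^\top\Sigma$ is closed, conditions (2.6) and (4.1) coincide, and Proposition 4.2(a) gives (a).

For (b), it suffices to find a symmetric $H$ for which (4.1) holds and (2.6) fails. Proposition 4.2(b) then applies with $B:=H-A^\top WA$.

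Take $w\in(\operatorname{cl}P)\setminus P$. This is a relative boundary point of the convex cone $\operatorname{cl}P$, so some supporting hyperplane at $w$ does not contain $P$. Hence there are a unit vector $d\in\Gamma$ and a point $p_0\in P$ with $\langle d,w\rangle=0$ and $\langle d,p_0\rangle=-1$. Fix $\lambda>2\|w\|\|p_0\|$ and set
$$
H:=\lambda(I-dd^\top)-wd^\top-dw^\top.
$$
Then $Hd=-w$, so (4.1) holds.

Write an arbitrary $\xi\in\Gamma$ as $\xi=td+\xi'$ with $\xi'\perp d$. We have
$$
\langle H\xi,\xi\rangle=\lambda\|\xi'\|^2-2t\langle w,\xi'\rangle,\qquad\langle w,\xi'\rangle=\langle w,\xi\rangle\le0.
$$
If $t\ge0$, then $\langle H\xi,\xi\rangle\ge\lambda\|\xi'\|^2$. If $t<0$, then $\langle p_0,\xi\rangle\le0$ gives $0<|t|\le\|p_0\|\|\xi'\|$, and the choice of $\lambda$ yields $\langle H\xi,\xi\rangle>0$.

So the only nonzero $\xi\in\Gamma$ with $\langle H\xi,\xi\rangle=0$ are the vectors $td$ with $t>0$. For these, $-H\xi=tw\notin P$. Hence (2.6) fails. ∎

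**Corollary 4.4.** *Under Assumption 2.4, the following are equivalent.*

*(a) For every $n$ and all data for which $\bar y$ is noncritical, no SQP sequence is slow at $(\bar x,\bar y)$.*

*(b) Statement (a) holds for $n=2$.*

*(c) The cone $\Sigma=T_{\partial g(\bar z)}(\bar y)$ is polyhedral.*

*Proof.* Linear images of polyhedral cones are closed. Conversely, Mirkil's theorem [Mir57] states that a closed convex cone in $\mathbb R^m$ is polyhedral if all its linear images in $\mathbb R^2$ are closed. Now apply Theorem 4.3. ∎

### 4.3 Discussion

For a semidefinite constraint of order $N$, the cone $\Sigma$ is isomorphic to the product of a subspace and a semidefinite cone of order $N-\operatorname{rank}\bar z-\operatorname{rank}\bar y$. So noncriticality excludes slow sequences for all data exactly when
$$
\operatorname{rank}\bar z+\operatorname{rank}\bar y\ge N-1.
$$
The general construction behind this statement produces $C^2$ data and one sequence of stationary pairs of the subproblems. It does not claim that $\bar x$ is a minimizer. Theorem 3.1 shows that the phenomenon also occurs at a minimizer, with quadratic data and an open basin.

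Conditions (A1) and (A2) involve the data only through $A$. By Theorem 2.5, Lemma 2.3, and Theorem 4.3(b), together they imply that $A^\top\Sigma$ is closed. Closedness of images of this kind is used, with further assumptions, to obtain error bounds in [LP18, ZZ18]. On its own it does not make (EB) a consequence of noncriticality. The following example is of a known type, cf. [BS00, Example 4.54].

**Example 4.5.** Let $g$ be the Euclidean norm on $\mathbb R^2$. Take $f_0(x):=x^2/2-x$, $F(x):=(x,0)$, $\bar x:=0$, and $\bar y:=(1,0)$. Then $H=1$, so $\bar y$ is noncritical. Since $\Sigma$ is a half-plane, no SQP sequence is slow.

However, for small $t>0$, the pair $x=t$, $y=(1-t,\sqrt{2t-t^2})$ satisfies
$$
\nabla_x\mathcal L(x,y)=0,\qquad\operatorname{dist}(F(x),(\partial g)^{-1}(y))=t\sqrt{2t-t^2}=o(t).
$$
Thus (EB) fails.

## 5 Robust notions of noncriticality

### 5.1 The decomposable case

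For nondegenerate decomposable functions, both questions of [BM26] recalled in the introduction have a positive answer.

**Theorem 5.1.** *Let Assumption 2.4 hold, and let $\bar y$ be $\mathcal D$-noncritical for some $\mathcal D\in\{D^\sharp,D^*,\widehat D,D_*\}$. Then $\bar y$ is not asymptotically critical. Consequently,*

*(a) no SQP sequence is slow at $(\bar x,\bar y)$, and*

*(b) every multiplier in $\overline Y$ sufficiently close to $\bar y$ is noncritical.*

The proof cannot pass through (EB). Indeed, the multiplier in Example 4.5 is $D_*$-noncritical, because $B=1$ and $\partial g$ is monotone.

Instead, we show that each robust derivative contains a suitable subspace, and use that linear images of subspaces are closed. Subspaces contained in generalized derivatives are the subject of [GO22]. For polyhedral sets, their relation to faces underlies the critical face condition of [DR96]. The next lemma supplies such subspaces for arbitrary closed convex sets. Its measure argument is the one behind Jensen's lemma [CIL92, Lemma A.3].

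**Lemma 5.2.** *Let $C\subset\mathbb R^m$ be closed and convex with $0\in C$, and let $q\in K:=N_C(0)$. Define the subspace*
$$
E_q:=\{e\mid q\pm te\in K\text{ for some }t>0\}.
$$
*Then there are points $(q_j,\mu_j)\to(q,0)$ in $\operatorname{gph}(\partial\sigma_C)$ and subspaces $E_j\to E$ such that:*

*(a) $q\in E\subset E_q$;*

*(b) $E_j^\perp\subset T_C(\mu_j)$ for each $j$;*

*(c) for each $j$ and $t>0$, the tangent cone to $\operatorname{gph}(\partial\sigma_C)$ at $(tq_j,\mu_j)$ is a subspace, and it converges to $E_j\times E_j^\perp$ as $t\downarrow0$.*

*Proof.* The convex function $\psi(\xi):=\max_{\mu\in C}(\langle\mu,\xi\rangle-\frac12\|\mu\|^2)$ has the Lipschitz gradient $\Pi_C$. It is nonnegative and vanishes exactly on $K$. Let $\Pi$ be the orthogonal projection onto $E_q^\perp$. Fix $\varepsilon>0$ and put
$$
Q(e):=\|\Pi e\|^2-\varepsilon\|e\|^2,\qquad S:=\{e\mid\|e\|=\varepsilon,\ q+e\in K\}.
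$$

*Step 1: there is $a\in\mathbb R^m$ with $Q(e)+\langle a,e\rangle<0$ on $S$.* We may assume that $S$ is nonempty. Suppose $0=\sum_i\lambda_ie_i$ is a convex combination of points of $S$ with positive weights. Then $q+\lambda_ie_i\in K$ and
$$
q-\lambda_ie_i=\lambda_iq+\sum_{l\ne i}\lambda_l(q+e_l)\in K.
$$
So each $e_i$ lies in $E_q$, and $Q(e_i)<0$.

Hence the compact convex hull of $\{(e,Q(e))\mid e\in S\}$ does not meet $\{0\}\times\mathbb R_+$. Strict separation gives $a$ and $b\ge0$ with $\langle a,e\rangle+bQ(e)<0$ on $S$. By compactness, we may increase $b$ slightly and then rescale so that $b=1$.

*Step 2: a Jacobian of $\Pi_C$ whose kernel is almost contained in $E_q$.* By Step 1 and compactness, for large $\lambda>0$ the function
$$
h(e):=\lambda\psi(q+e)-Q(e)-\langle a,e\rangle
$$
is positive on the sphere $\|e\|=\varepsilon$. Also $h(0)=0$. Hence, for every small $v$, the function $h-\langle v,\cdot\rangle$ attains its minimum over the ball $\|e\|\le\varepsilon$ at an interior point $e_v$. There, $\nabla h(e_v)=v$.

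The Lipschitz map $\nabla h$ is differentiable outside a null set, and it maps that set to a null set. We can therefore choose $v$ so that $\nabla h$ is differentiable at $e_v$. Then $\Pi_C$ is differentiable at $\xi:=q+e_v$. Its Jacobian $J=\nabla^2\psi(\xi)$ is symmetric and positive semidefinite. Minimality of $e_v$ gives $\lambda J\succeq2(\Pi-\varepsilon I)$, so
$$
\|\Pi e\|^2\le\varepsilon\|e\|^2\quad\text{for all }e\in\ker J. \tag{5.1}
$$

*Step 3: passage to the limit.* Take $\varepsilon=1/j$ to obtain $\xi_j\to q$ and Jacobians $J_j$. Set
$$
\mu_j:=\Pi_C(\xi_j),\qquad q_j:=\xi_j-\mu_j\in N_C(\mu_j),\qquad E_j:=\ker J_j.
$$
Then $(q_j,\mu_j)\to(q,0)$, and $E_j\to E$ along a subsequence. Since $\Pi_C(\xi_j+tq_j)=\mu_j$ for $t\ge0$, we have $q_j\in E_j$. Together with (5.1), this proves (a).

The subspace $E_j^\perp$ is the range of $J_j$, and $\Pi_C$ takes values in $C$. This proves (b).

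Finally, $\operatorname{gph}(\partial\sigma_C)=\{(\xi-\Pi_C(\xi),\Pi_C(\xi))\mid\xi\in\mathbb R^m\}$, and this set is invariant under $(s,\mu)\mapsto(ts,\mu)$ for $t>0$. Its tangent cone at $(tq_j,\mu_j)$ is therefore
$$
\{(t(I-J_j)\xi,\ J_j\xi)\mid\xi\in\mathbb R^m\}.
$$
Diagonalizing $J_j$ gives (c). ∎

*Proof of Theorem 5.1.* Suppose $d$ satisfies (4.1), and apply Lemma 5.2 to $q:=Ad$.

If $A\xi\in E$, then $d\pm t\xi\in\Gamma$ for some $t>0$. Since $-Hd\in\Gamma^\circ$ and $\langle Hd,d\rangle=0$, it follows that $\langle Hd,\xi\rangle=0$. Thus
$$
-Hd\in\{\xi\mid A\xi\in E\}^\perp=A^\top(E^\perp).
$$
Choose $\eta\in E^\perp$ with $-Hd=A^\top\eta$, and put $d^y:=Wq+\eta$. Then $Bd+A^\top d^y=0$. We obtain a contradiction by showing that $d^y\in\mathcal D(\partial g)(\bar z,\bar y)(q)$.

*The derivatives $D^\sharp$ and $D^*$.* By Lemma 5.2(c), there are $t_j\downarrow0$ such that the tangent spaces at $(t_jq_j,\mu_j)$ converge to $E\times E^\perp$. Applying $\Psi$, we get points of $\operatorname{gph}(\partial g)$ tending to $(\bar z,\bar y)$ whose tangent cones are subspaces converging to
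$$
V:=\{(e,We+e')\mid e\in E,\ e'\in E^\perp\}.
$$
Since $(q,d^y)\in V$, the claim holds for $D^\sharp$. The regular normal cones at these points converge to $V^\perp$. As $W$ is symmetric, $(d^y,-q)\in V^\perp$, so the claim holds for $D^*$.

*The derivatives $\widehat D$ and $D_*$.* By Lemma 5.2(b), there are $\eta_j\to\eta$ with $-\eta_j\in\operatorname{cone}(C-\mu_j)$. Choose $t_j\downarrow0$ with $\mu_j-t_j\eta_j\in C$. The points $(t_jq_j,\mu_j)$ and $(0,\mu_j-t_j\eta_j)$ lie in $\operatorname{gph}(\partial\sigma_C)$, tend to $(0,0)$, and differ by $t_j(q_j,\eta_j)$.

The $C^1$-map $\Psi$ sends the second point to a pair with first component $\bar z$. The difference of the two images, divided by $t_j$, tends to $(q,Wq+\eta)$. This proves the claim for $\widehat D$, and hence for $D_*$.

Thus $\bar y$ is not asymptotically critical, and (a) follows from Proposition 4.2(a).

For (b), suppose that critical multipliers $\bar y+\nu_k\in\overline Y$ converge to $\bar y$. Then $\nu_k\in C$ and $A^\top\nu_k=0$. A normal form at $\bar y+\nu_k$ is
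$$
g=(\omega+\langle\nu_k,\Phi\rangle)+\sigma_{C-\nu_k}\circ\Phi.
$$
The corresponding matrices $H_k$ converge to $H$. Since $A^\top(C-\nu_k)=A^\top C$, the cones $\operatorname{cl}P$ and $\Gamma$ are the same at all these multipliers. By (2.6), there are unit vectors $d_k\in\Gamma$ with $\langle H_kd_k,d_k\rangle=0$ and $-H_kd_k\in\operatorname{cl}P$. Any cluster point of $(d_k)$ satisfies (4.1), a contradiction. ∎

### 5.2 Beyond decomposability

In Theorem 5.1(a), Assumption 2.4 cannot be replaced by convexity. In the following example, the graph of $\partial g$ is locally a $C^1$-manifold, so the choice of derivative makes no difference.

**Theorem 5.3.** *There are a proper, lsc, convex function $g$ on $\mathbb R^2$ and a function $f_0\in C^\infty(\mathbb R)$ with the following properties, where $F(x):=(x,0)$.*

*(a) The point $\bar x=0$ is a strict local minimizer of* (CP), *with the unique multiplier $\bar y=0$.*

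*(b) Near $(0,0)$, the set $\operatorname{gph}(\partial g)$ is a $C^1$-manifold. The five derivatives of Section 2.1 coincide at $(0,0)$, and $\bar y$ is $\mathcal D$-noncritical for each of them.*

*(c) From every sufficiently small $x_0\ne0$ and every $y_0$, there starts an SQP sequence converging to $(\bar x,\bar y)$ with $|x_{k+1}|/|x_k|\to1$. Each $x_{k+1}$ is a local minimizer of its subproblem.*

*Proof.* *Step 1: an auxiliary function.* For $0<r<1$, put $\ell(r):=(\log(1/r))^{-1/2}$, and let $\ell(0):=0$. Near the origin of $\mathbb R^2$, define
$$
U(a,s):=\bigl(a-s\,\ell(r)\bigr)^2,\qquad r:=\sqrt{a^2+s^2}.
$$
As $r\downarrow0$, we have $\ell'=\ell^3/(2r)$ and $\ell''=O(\ell^3/r^2)$. Hence $a-s\ell(r)$ is $O(r)$, its gradient is $(1,-\ell)+O(\ell^3)$, and its Hessian is $O(\ell^3/r)$. It follows that $\nabla U=O(r)$ and
$$
\nabla^2U(a,s)=2\begin{pmatrix}1&-\ell\\-\ell&\ell^2\end{pmatrix}+O(\ell^3).
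$$
So $U$ is of class $C^2$ near the origin, with $\nabla U(0)=0$ and $\nabla^2U(0)=\operatorname{diag}(2,0)$. Fix a small $\delta>0$ such that, on $[-\delta,\delta]^2$, we have $U_{aa}\le4$ everywhere and $U_{ss}>0$ except at the origin.

*Step 2: the outer function.* Set
$$
g(z):=\max_{|s|\le\delta}\bigl(2z_1^2-U(z_1,s)+sz_2\bigr)\quad\text{if }|z_1|\le\delta,
$$
and $g(z):=\infty$ otherwise. This function is proper and lsc. It is convex because $U_{aa}\le4$.

The maximand is strictly concave in $s$. Its maximizer $s(z)$ is therefore unique and continuous, and $s(0)=0$. By Danskin's theorem, $g$ is continuously differentiable near $0$, with
$$
\nabla g(z)=\bigl(4z_1-U_a(z_1,s(z)),\ s(z)\bigr).
$$
For $|s|<\delta$, the equation $s=s(z)$ is equivalent to $z_2=U_s(z_1,s)$. Thus, near $(0,0)$, the set $\operatorname{gph}(\partial g)$ is described by
$$
z_2=U_s(z_1,y_2),\qquad y_1=4z_1-U_a(z_1,y_2).
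$$
This is a $C^1$-manifold whose tangent space at the origin is
$$
V=\{(\zeta,\eta)\mid\zeta_2=0,\ \eta_1=2\zeta_1\}.
$$
The graphs of $D$, $D^\sharp$, $\widehat D$, and $D_*$ therefore equal $V$. So does the graph of $D^*$, since $(\eta,-\zeta)\in V^\perp$ holds exactly when $(\zeta,\eta)\in V$.

For small $|a|$, the function $s\mapsto a-s\ell(r)$ changes sign on $[-\delta,\delta]$. Hence $\min_{|s|\le\delta}U(a,s)=0$, and
$$
g(a,0)=2a^2\quad\text{for all small }|a|. \tag{5.2}
$$
So $g$ has second derivative $4$ along the first axis, whereas all five derivatives give the value $2$.

*Step 3: the problem.* Let $h(x):=\exp(-1/x^2)$ with $h(0):=0$, and put $f_0(x):=h(x)-2x^2$. By (5.2), the objective of (CP) equals $h$ near $0$. Since $\partial g(0)=\{0\}$ and $f_0'(0)=0$, this proves (a).

We have $B=-4$. If $(Ad,d^y)\in V$, then $Bd+A^\top d^y=-2d$. This proves (b).

By (5.2), the objective of (2.2) agrees on a fixed neighborhood of $0$, up to a constant, with the second-order Taylor polynomial of $h$ at $x_k$. For small $x_k\ne0$, this polynomial is strictly convex. Its minimizer is
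$$
x_{k+1}=x_k-\frac{h'(x_k)}{h''(x_k)}=x_k\Bigl(1-\frac{x_k^2}{2-3x_k^2}\Bigr).
$$
With $y_{k+1}:=\nabla g(x_{k+1},0)$, whose first component is $4x_{k+1}$, system (2.3) holds. The sequence $|x_k|$ decreases to $0$, so $y_k\to0$ and $|x_{k+1}|/|x_k|\to1$. ∎

The function $\tilde g(z):=z_1^2+\delta_{\{0\}}(z_2)$ has $\operatorname{gph}(\partial\tilde g)=V$, and hence the same five derivatives at $(0,0)$. With $\tilde g$ in place of $g$, the polyhedral result of [BM26, Section 4.2] gives (EB), so no SQP sequence is slow. For general convex functions, the smooth data and these derivatives at the reference point therefore do not determine whether slow sequences exist.

## 6 Conclusions

Beyond polyhedrality, the absence of critical multipliers does not protect SQP from attraction and slow convergence. For nondegenerate $C^2$-decomposable functions, closedness of $F'(\bar x)^\top T_{\partial g(\bar z)}(\bar y)$ is exactly what is needed for noncriticality to exclude slow sequences for all data with that Jacobian. Each of the four robust notions removes the need for this assumption within the class. None of them excludes slow sequences for all convex outer functions.

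We have not decided whether Theorem 5.1(b) extends to all convex outer functions. The example in Theorem 5.3 has a unique multiplier and does not address this question.
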